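\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\clus}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\dyn}{\operatorname{dyn}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\wt}{\operatorname{wt}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}

\title[The price of never reclustering]{The price of never reclustering:\\ sums of diameters under polynomial motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
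Points move in Euclidean space during a bounded time interval, along polynomial trajectories of degree at most $\mu$. We compare a static clustering, fixed for the whole interval, with the $k$-clustering that minimizes the sum of the diameters at each instant. For fixed $\mu$, we find in polynomial time a static clustering with at most $(1+\eps)k$ clusters whose cost is within a factor polynomial in $\log k$ and $1/\eps$ of the instantaneous optimum, both on average and during all but an $\eps$ fraction of the time. The factor depends neither on the number of points nor on the dimension. A factor $\Omega(\log^\mu k)$ is unavoidable for any prescribed number of static clusters. For linear motion on the line, we determine the worst ratio of the time-integrated costs: with $k+m-1$ static clusters, where $1\leq m\leq k$, it is $\Theta\bigl(\frac km(\log 2k+\sqrt{k/m})\bigr)$.
\end{abstract}

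\maketitle

\section{Introduction}
\label{sec:intro}

There are two ways to cluster moving points. One can update the partition as the points move, or one can choose a single partition and keep it. The second way needs no maintenance, and its clusters are groups of points that travel together. We ask how much it loses against the first when the cost of a clustering is the sum of the diameters of its clusters.

The kinetic data structures of Basch, Guibas, and Hershberger~\cite{BGH99} follow the first way; see~\cite{GGH03} for an application to clustering. Har-Peled~\cite{HP04} studied the second in Atallah's model~\cite{Ata85}, where trajectories are polynomials of degree at most $\mu$. For the $k$-center objective, he showed that $k^{\mu+1}$ static clusters stay within a constant factor of the optimal $k$-clustering at every instant. For that objective the exponent $\mu+1$ cannot be lowered, even if costs are averaged over time (see Section~\ref{sec:main}).

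Fernandes and Oshiro~\cite{FO15} measured a static cluster by the integral of its diameter over time, for linear motion on the line. For the sum of these integrals, they gave an exact algorithm that is polynomial for fixed $k$, and an $O(k)$-approximation for general $k$. The closely related problem of minimizing the sum of the perimeters of $k$ planar clusters was later solved in polynomial time by Abrahamsen et al.~\cite{AAB18}. These results compare a static clustering with the best static clustering. To our knowledge, it was not known how the best static clustering compares with one that may change over time.

We show that, for the sum of diameters, the number of static clusters need not grow with the degree of the motion. For fixed $\mu$ and in any Euclidean dimension, $(1+\eps)k$ static clusters are within a factor polynomial in $\log k$ and $1/\eps$ of the optimal $k$-clustering during all but an $\eps$ fraction of the time, and also in time-integrated cost (Theorem~\ref{thm:main}). Each relaxation in this statement is necessary. A guarantee at every instant requires $k^{\mu+1}$ clusters. With exactly $k$ clusters the ratio can be polynomial in $k$. Finally, no prescribed number of clusters brings the ratio below order $\log^\mu k$ (Theorem~\ref{thm:loglower}).

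In the model of~\cite{FO15} we obtain tight bounds. With $k+m-1$ static clusters, $1\leq m\leq k$, the worst ratio of time-integrated costs is $\Theta\bigl(\frac km(\log 2k+\sqrt{k/m})\bigr)$ (Theorems~\ref{thm:linupper} and~\ref{thm:linlower}). So it is $\Theta(k^{3/2})$ with $k$ clusters and $\Theta(\log 2k)$ with $2k$ or more. For higher degree or dimension, our upper and lower bounds have different powers of $\log k$.

The logarithms come from the Kakeya problem. On the line, static clusters pay the total area of the regions that they sweep in space-time, while a changing clustering can exploit overlaps between these regions. Straight strips can overlap by a logarithmic factor, and essentially no more~\cite{Sch62,Cor77,Kei99}. For curved strips, Kolasa and Wolff~\cite{KW99} and Yang and Zhong~\cite{YZ24} constructed examples with more overlap. Upper bounds that lose an arbitrarily small power of the strip width are due to Wolff~\cite{Wol97} for circles and to Zahl~\cite{Zah23} for polynomial graphs; see also~\cite{PYZ22,GGW22}. A polylogarithmic ratio needs an estimate without that loss, and we give a self-contained proof of one.

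Section~\ref{sec:model} states the problem and presents a greedy algorithm. Section~\ref{sec:linear} treats linear motion on the line and contains the lower bounds. Section~\ref{sec:poly} treats polynomial motion in any dimension.

\section{Kinetic model and the problem}
\label{sec:model}

Fix an integer $\mu\geq1$. A \emph{trajectory} is a polynomial map $p\colon\Real\to\Real^d$ of degree at most $\mu$, and the time interval is $[0,1]$. We write $|\cdot|$ for the Euclidean norm, $\vol$ for Lebesgue measure, and $\log$ for $\log_2$. The notation $a\lesssim b$ means that $a\leq Cb$ for a constant $C$ that depends only on $\mu$. Running times refer to trajectories with rational coefficients.

Let $S$ be a finite set of trajectories. A \emph{$k$-clustering} $\clus$ is a partition of $S$ into at most $k$ nonempty \emph{clusters}. Its cost at time $t$ and its integrated cost are
\[
 \sd_t(\clus)=\sum_{C\in\clus}\ \max_{p,q\in C}|p(t)-q(t)|
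 \qquad\text{and}\qquad
 \sd(\clus)=\int_0^1\sd_t(\clus)\,dt .
\]
For $d=\mu=1$, the latter is the objective of~\cite{FO15}. Let $\sd^*(S,k)$ and $\opt_t(S,k)$ be the minima of $\sd(\clus)$ and of $\sd_t(\clus)$ over all $k$-clusterings. The cost of reclustering optimally at every instant, with no charge for the changes, is
\[
 \dyn(S,k)=\int_0^1\opt_t(S,k)\,dt .
\]
Note that $\opt_t(X,k)\leq\opt_t(S,k)$ for $X\subseteq S$.

\begin{prob}
Given $S$ and integers $K\geq k\geq1$, find a $K$-clustering $\clus$ such that $\sd(\clus)$ is at most a small multiple of $\dyn(S,k)$, or such that $\sd_t(\clus)$ is at most a small multiple of $\opt_t(S,k)$ for most~$t$.
\end{prob}

Distances between trajectories are measured in the norm $\|g\|=\max_{0\leq i\leq\mu}|g(i/\mu)|$. By Lagrange interpolation,
\begin{equation}\label{eq:norm}
 \max_{t\in[0,1]}|g^{(i)}(t)|\lesssim\|g\|\qquad(0\leq i\leq\mu).
\end{equation}
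The Remez inequality~\cite{Rem36} implies that a real polynomial $g$ of degree at most $\mu$ satisfies $\max_{[0,1]}|g|\leq(4/\vol E)^\mu\sup_E|g|$ for every $E\subseteq[0,1]$ of positive measure. Hence, for $g\neq0$ and $\delta>0$,
\begin{equation}\label{eq:remez}
 \vol\{t\in[0,1]:|g(t)|\leq\delta\}\leq4\,(\delta/\|g\|)^{1/\mu}.
\end{equation}

Let $X$ be a set of $N>k$ trajectories on the line. At time $t$, consecutive points determine $N-1$ \emph{gaps}, possibly of length zero. The intervals spanned by $k$ clusters cover all but at most $k-1$ gaps, and any $k-1$ gaps can be left out. So $\opt_t(X,k)$ is the sum of the $N-k$ smallest gaps. If $z_\delta(t)$ denotes the number of gaps of length at most $\delta$, then
\begin{equation}\label{eq:gaps}
 \opt_t(X,k)\geq\delta\,\bigl(N-k-z_\delta(t)\bigr).
\end{equation}

\subsection{Sparse sets}

Each cluster that we build has a designated member, its \emph{center}. Its \emph{radius} is the largest distance, in the norm $\|\cdot\|$, from the center to a member. Let $\rad(\clus)$ be the sum of the radii. By~\eqref{eq:norm},
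\begin{equation}\label{eq:rad}
 \sd_t(\clus)\lesssim\rad(\clus)\qquad\text{for all }t\in[0,1].
\end{equation}

For $p\in X$ and $1\leq i<|X|$, let $r_i(p,X)$ be the distance from $p$ to its $i$-th nearest trajectory in $X\setminus\{p\}$. The set $X$ is \emph{$\lambda$-sparse} if $r_i(p,X)\geq\lambda i$ for all $p$ and $i$. It is \emph{$(\lambda,h)$-sparse} if this holds for all $p$ and all $i\leq h$. Both properties pass to subsets.

The next lemma returns a clustering together with a sparse set, which will certify its quality. It is a discrete form of Frostman's lemma, and its proof is a Vitali covering argument; see~\cite{Mat95} for both.

\begin{lemma}\label{lem:greedy}
If $|S|>K\geq1$, then one can find in polynomial time a number $\lambda>0$, a $\lambda$-sparse set $X\subseteq S$ with $|X|=K+1$, and a $K$-clustering $\clus$ of $S$ with $\rad(\clus)\leq8\lambda K$.
\end{lemma}
\begin{proof}
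For a given $\lambda$, build a maximal $\lambda$-sparse subset of $S$ by inserting trajectories greedily. The result is $S$ if $\lambda|S|$ is at most the smallest distance in $S$, and it is a single trajectory if $\lambda$ exceeds the largest distance. So, after polynomially many doublings, we find $\lambda$ such that the set built for $\lambda$ has more than $K$ elements and the set $X'$ built for $2\lambda$ has at most $K$. Let $X$ consist of $K+1$ elements of the former.

For $s\in X'$, let $Y_s=\{s\}$. For $s\in S\setminus X'$, the set $X'\cup\{s\}$ is not $2\lambda$-sparse. Thus it contains a trajectory together with $i\geq1$ others at distance less than $2\lambda i$ from it. One of these $i+1$ trajectories is $s$, because $X'$ is $2\lambda$-sparse. Let $Y_s$ consist of the remaining $i$. In both cases $\emptyset\neq Y_s\subseteq X'$, and every element of $Y_s$ is within $4\lambda|Y_s|$ of $s$.

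Scan $S$ in nonincreasing order of $|Y_s|$. Make $s$ a center if $Y_s$ is disjoint from $Y_c$ for all previous centers $c$. Otherwise assign $s$ to a previous center $c$ with $Y_c\cap Y_s\neq\emptyset$; then $\|s-c\|\leq8\lambda|Y_c|$. The sets $Y_c$ of the centers are disjoint subsets of $X'$. Hence there are at most $K$ centers, and $\rad(\clus)\leq8\lambda K$.
\end{proof}

\section{Linear motion on the line}
\label{sec:linear}

For a given $k$ and $1\leq h\leq k$, define
\[
 \psi(h)=\frac kh\left(\log 2k+\sqrt{\frac kh}\right).
\]
We show that, for $d=\mu=1$, the worst ratio between $\sd^*(S,k+m-1)$ and $\dyn(S,k)$ has order $\psi(m)$. Note that $h\psi(h)$ is decreasing in $h$.

\subsection{An agglomerative algorithm}

In this subsection $d=\mu=1$. The first lemma counts close pairs, as in C\'ordoba's argument~\cite{Cor77}.

\begin{lemma}\label{lem:pairs}
Let $1\leq h\leq k$. If $S$ contains a $(\lambda,h)$-sparse set $X$ with $|X|=k+h$, then $\lambda\lesssim\frac{\psi(h)}{h}\dyn(S,k)$.
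\end{lemma}
\begin{proof}
Identify $p$ with the point $(p(0),p(1))$, so that $\|\cdot\|$ is the maximum norm of the plane. A half-open square of side $\lambda h$ contains at most $h$ points of $X$. A ball of radius $r\geq\lambda h$ is covered by at most $9r^2/(\lambda h)^2$ such squares. It follows that $r_i(p,X)\geq\lambda\sqrt{ih}/3$ for $i>h$. Therefore, for each $p\in X$,
\[
 \sum_{q\in X\setminus\{p\}}\frac1{\|p-q\|}
 \leq\sum_{i\leq h}\frac1{\lambda i}+\sum_{h<i<2k}\frac3{\lambda\sqrt{ih}}
 \lesssim\frac1\lambda\left(\log 2k+\sqrt{\frac kh}\right).
\]
The number $z_\delta(t)$ is at most the number of pairs of $X$ within distance $\delta$ at time $t$. By~\eqref{eq:remez}, we get $\int_0^1z_\delta\lesssim\delta h\psi(h)/\lambda$. Take $\delta=c_0\lambda/\psi(h)$, with the constant $c_0$ so small that this integral is at most $h/2$. Integrating~\eqref{eq:gaps} gives $\dyn(S,k)\geq\delta h/2$.
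\end{proof}

The algorithm starts with fewer than $2k$ clusters. It repeatedly performs the merge that is cheapest per cluster saved, among those that leave at least $k$ clusters.

\begin{tabbing}
\qquad\=\qquad\=\qquad\kill
\textsc{Merge}($S$, $k$, $m$)\+\\
 \textbf{if} $|S|<2k$ \textbf{then} let $\clus$ consist of singletons\\
 \textbf{else} let $\clus$ be given by Lemma~\ref{lem:greedy} with $K=2k-1$\\
 \textbf{while} $|\clus|\geq k+m$ \textbf{do}\\
 \> let $X$ be the set of centers of $\clus$, and let $h=|X|-k$\\
 \> choose $p\in X$ and $1\leq i\leq h$ minimizing $r_i(p,X)/i$\\
 \> merge the clusters of the $i$ other centers nearest to $p$ into the cluster of $p$\\
 \textbf{return} $\clus$
\end{tabbing}

\begin{thm}\label{thm:linupper}
Let $S$ be a finite set of linear trajectories on the line, and let $1\leq m\leq k$. Then \textsc{Merge}$(S,k,m)$ returns in polynomial time a $(k+m-1)$-clustering $\clus$ with
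\[
 \sd(\clus)\lesssim\psi(m)\dyn(S,k).
\]
\end{thm}
\begin{proof}
By~\eqref{eq:rad}, it suffices to bound $\rad(\clus)$. Its initial value is zero or, by Lemma~\ref{lem:greedy} and Lemma~\ref{lem:pairs} with $h=k$, is $\lesssim\psi(k)\dyn(S,k)\leq\psi(m)\dyn(S,k)$.

Consider an iteration, and let $r=r_i(p,X)$. The merged cluster keeps $p$ as its center, so $\rad(\clus)$ grows by at most $r$. By the choice of $p$ and $i$, the set $X$ is $(r/i,h)$-sparse. Lemma~\ref{lem:pairs} gives
\[
 r\lesssim i\,\frac{\psi(h)}h\,\dyn(S,k).
\]
In the last iteration, $i\psi(h)/h\leq\psi(h)\leq\psi(m)$. Every other iteration replaces $h$ by $h-i\geq m$, and satisfies $i\psi(h)/h\leq\sum_{h-i<a\leq h}\psi(a)/a$. These ranges of $a$ are disjoint, and
\[
 \sum_{m<a\leq k}\frac{\psi(a)}a\leq m\psi(m)\sum_{a>m}\frac1{a^2}\leq\psi(m).\qedhere
\]
\end{proof}

\subsection{Lower bounds}

Our first example is a version of the classical Kakeya constructions~\cite{Sch62,Kei99,KW99,YZ24}. It works in every degree, so we present it for arbitrary $\mu$. For integers $L\geq\ell\geq1$, let $B(\ell,L)$ consist of the $2^L$ trajectories
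\[
 p_\xi(t)=\sum_{i=1}^L\xi_i\,2^{-i}\left(t-\frac i\ell\right)^{\mu},\qquad\xi\in\{0,1\}^L .
\]
Their coefficients of $t^\mu$ are distinct multiples of $2^{-L}$.

\begin{lemma}\label{lem:kakeya}
For every $t\in[0,1]$, we have $\opt_t(B(\ell,L),2^{\ell-1})\lesssim\ell^{-\mu}$.
\end{lemma}
\begin{proof}
Choose $1\leq j\leq\ell$ with $(j-1)/\ell\leq t\leq j/\ell$, and group the trajectories according to $\xi_1,\dots,\xi_{j-1}$. At time $t$, each of these $2^{j-1}$ clusters has diameter at most
\[
 \sum_{i\geq j}2^{-i}\left(\frac{i-j+1}{\ell}\right)^\mu=2^{-(j-1)}\,\ell^{-\mu}\sum_{a\geq1}a^\mu2^{-a}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:loglower}
For all $k,K\geq1$, there is a set $S$ of trajectories of degree at most $\mu$ on the line with the following two properties.
\begin{enumerate}
\item $\opt_t(S,k)\lesssim(\log 2k)^{-\mu}$ for every $t\in[0,1]$.
\item $\int_E\sd_t(\clus)\,dt\gtrsim1$ for every $K$-clustering $\clus$ and every $E\subseteq[0,1]$ with $\vol E\geq1/2$.
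\end{enumerate}
In particular, $\sd^*(S,K)\gtrsim(\log2k)^\mu\dyn(S,k)$.
\end{thm}
\begin{proof}
Take $S=B(\ell,L)$, where $\ell=\lfloor\log2k\rfloor$, $L\geq\ell$, and $2^L\geq2K$. The first property follows from Lemma~\ref{lem:kakeya}.

By~\eqref{eq:remez}, any real polynomial $g$ of degree at most $\mu$ satisfies $|g|\geq16^{-\mu}\|g\|$ outside a subset of $[0,1]$ of measure at most $1/4$. So $\int_E|g|\gtrsim\|g\|$. A cluster with $s\geq2$ members contains two whose coefficients of $t^\mu$ differ by at least $(s-1)2^{-L}$. By~\eqref{eq:norm}, it contributes $\gtrsim(s-1)2^{-L}$ to the integral. The sum over all clusters is $\gtrsim(2^L-K)2^{-L}\geq1/2$.
\end{proof}

When there are few extra clusters, we need examples whose smallest gaps are much smaller than their average gap. Random shifts produce them. Call the intervals $[a/2,(a+1)/2)$, $a\in\mathbb Z$, \emph{cells}.

\begin{lemma}\label{lem:shift}
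Let $h$ and $w$ be positive integers, both at most $N/16$. Let $x_1,\dots,x_N$ be real numbers that lie in at most $w$ cells, and let $\theta_1,\dots,\theta_N$ be independent and uniform in $[0,1]$. Then the expected sum of the $h$ smallest gaps of the points $x_i+\theta_i$ is $\lesssim h^2w/N^2$.
\end{lemma}
\begin{proof}
Call $x_i+\theta_i$ \emph{good} if it lies in the cell immediately to the right of the cell of $x_i$. This has probability $1/2$, and a good point is uniform in its cell. By Hoeffding's inequality, fewer than $N/4$ points are good with probability at most $e^{-N/8}\lesssim N^{-2}$. The shifted points are always covered by $w$ intervals of length $3/2$, so their $h\leq N-w$ smallest gaps sum to at most $3w/2$. This case therefore contributes $\lesssim w/N^2$.

Now condition on a set of at least $N/4$ good indices. Keep the cells with at least $N/(8w)\geq2$ good points. They hold at least $N/8$ good points. Hence they hold at least $N/16$ \emph{spacings}, that is, intervals between consecutive good points of the same cell. Index the spacings by cell and rank, and form $h$ disjoint groups of $g=\lfloor N/(16h)\rfloor$ indices each.

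Among $n$ independent uniform points in a cell, $a$ prescribed spacings all exceed $x$ with probability $\max(1-2ax,0)^n\leq e^{-2anx}$. So the smallest spacing of a group exceeds $x$ with probability at most $e^{-gNx/(4w)}$. Its expected length is at most $4w/(gN)\lesssim hw/N^2$. Distinct spacings contain distinct gaps, and summing over the $h$ groups completes the proof.
\end{proof}

\begin{thm}\label{thm:linlower}
For all $1\leq m\leq k$, there is a set $S$ of linear trajectories on the line such that $\sd^*(S,k+m-1)$ is positive and
\[
 \sd^*(S,k+m-1)\gtrsim\psi(m)\dyn(S,k).
\]
\end{thm}
\begin{proof}
If $m>k/32$, or if $k$ is bounded by a constant, then $\psi(m)\lesssim\log2k$ and Theorem~\ref{thm:loglower} applies. So assume that $k$ is large and $m\leq k/32$. Let $N=k+2m$.

We describe two sets of $N$ trajectories, and add to each trajectory an independent constant, uniform in $[0,1]$. Suppose that, before the shifts, the points lie in at most $w\leq N/16$ cells at every instant. By Lemma~\ref{lem:shift} with $h=2m$, integrated over $t$, some choice of shifts gives
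\begin{equation}\label{eq:dynsmall}
 \dyn(S,k)\lesssim m^2w/k^2 .
\end{equation}
Note also that every $(k+m-1)$-clustering satisfies $\sum_C(|C|-1)>m$.

For the first set, let $L=\lceil\log N\rceil$ and $\ell=\lceil L/2\rceil$. Take any $N$ trajectories of $B(\ell,L)$, with $\mu=1$, and multiply them by $2^L$. By Lemma~\ref{lem:kakeya}, we may take $w\lesssim2^L/\ell+2^\ell\lesssim k/\log k$. The velocities are distinct integers, and the shifts do not change them. So a cluster $C$ has integrated diameter $\gtrsim|C|-1$, and the static cost is $\gtrsim m$. By~\eqref{eq:dynsmall}, the ratio is $\gtrsim(k/m)\log k$.

For the second set, take $N$ of the trajectories $2a+bt$, with integers $0\leq a,b<\lceil\sqrt N\rceil$. We may take $w\lesssim\sqrt k$. In a cluster $C$, either the values of $a$ or those of $b$ have range at least $\lceil\sqrt{|C|}\rceil-1\gtrsim\sqrt{|C|-1}$. After the shifts, the initial positions or the velocities still have at least this range. So the static cost is $\gtrsim\sum_C\sqrt{|C|-1}\geq\sqrt m$. By~\eqref{eq:dynsmall}, the ratio is $\gtrsim(k/m)^{3/2}$.

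The larger of the two ratios is $\gtrsim\psi(m)$.
\end{proof}

\section{Polynomial motion in any dimension}
\label{sec:poly}

For $\mu\geq2$, counting pairs is not enough. Two nearly tangent trajectories stay close for a long time, and summing~\eqref{eq:remez} over the pairs of a sparse set loses a power of $k$. We have to show that the trajectories cannot be tangent to different partners most of the time. In Sections~\ref{sec:tangent} and~\ref{sec:short} all trajectories are on the line.

\subsection{Tangent trajectories}
\label{sec:tangent}

Let $1\leq j\leq\mu$. Let $\G_j$ be the set of real polynomials $G$ of degree at most $\mu$ such that
\[
 \max_{[0,1]}|G|\leq\mu+1
 \qquad\text{and}\qquad
 \max_{j\leq i\leq\mu}\ \max_{[0,1]}|G^{(i)}|\geq\frac12 .
\]
This set is compact, and its members have degree at least $j$. For a polynomial $G$, let
\[
 \gamma_G(s)=\bigl(G(s),G'(s),\dots,G^{(j-1)}(s)\bigr)\in\Real^j .
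\]

\begin{lemma}\label{lem:sums}
For every $R>0$ there is an integer $M=M(\mu,R)$ such that, for every $G\in\G_j$, each vector in $[-R,R]^j$ is a sum of $M$ vectors of the form $\gamma_G(s')-\gamma_G(s)$ with $s,s'\in[0,1]$.
\end{lemma}
\begin{proof}
The polynomials $G',\dots,G^{(j)}$ are nonzero and have distinct degrees, so they are linearly independent. Hence there are $s_1,\dots,s_j\in(0,1)$ for which $\gamma_G'(s_1),\dots,\gamma_G'(s_j)$ form a basis of $\Real^j$. The map
\[
 (H,u_1,\dots,u_j)\mapsto\bigl(H,\ \gamma_H(u_1)+\dots+\gamma_H(u_j)\bigr),
\]
where $H$ ranges over the polynomials of degree at most $\mu$, is then a local diffeomorphism at $(G,s_1,\dots,s_j)$. So, for all $H$ near $G$, the sums $\sum_i\gamma_H(u_i)$ with $u_i\in[0,1]$ cover one fixed ball. By compactness, there is $r=r(\mu)>0$ such that, for every $G\in\G_j$, these sums cover some ball of radius $r$. Subtracting two such sums, we see that each vector of length at most $r$ is a sum of $j$ vectors of the required form. Each vector in $[-R,R]^j$ is a sum of $\lceil R\sqrt\mu/r\rceil$ vectors of length at most $r$. Finally, zero has the required form, so we may pad the sum.
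\end{proof}

For an interval $I=[a,a+\sigma]$ and a polynomial $g$, write $g_I(s)=g(a+\sigma s)$. Trajectories $p$ and $q$ are \emph{$(j,\rho)$-tangent on $I$} if $(q-p)_I/\rho\in\G_j$. A \emph{dyadic interval} is an interval $[a2^{-l},(a+1)2^{-l}]\subseteq[0,1]$ with integers $a,l\geq0$.

A \emph{moving matching} $\Omega$ on a finite set $Y$ of trajectories assigns to each $t\in[0,1]$ a set $\Omega(t)$ of disjoint pairs of $Y$, and changes only finitely many times. Its \emph{elements} are the $(t,\{p,q\})$ with $\{p,q\}\in\Omega(t)$, and its \emph{weight} is $\wt(\Omega)=\int_0^1|\Omega(t)|\,dt$. We ignore finite sets of instants, such as the endpoints of the dyadic intervals in use. Fix the constant $A=2(\mu+1)^3$.

We need the polynomial ham sandwich theorem~\cite{ST42}, in the form used in~\cite{Gut10}: given $T\geq1$ bounded open sets in $\Real^{j+1}$, there is a nonzero polynomial of degree $\lesssim T^{1/(j+1)}$ that is positive on half of the volume of each set and negative on the other half. The next proof borrows two ideas. Lifting curves by their derivatives, in order to count tangencies by the polynomial method, is due to Ellenberg, Solymosi, and Zahl~\cite{ESZ16} and Zahl~\cite{Zah23}. Bisecting many small sets and counting zeros along the curves that fill a tube is due to Guth~\cite{Gut10}. Lemma~\ref{lem:sums} is what lets us combine them.

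\begin{lemma}\label{lem:tangent}
Let $1\leq j\leq\mu$ and $\rho>0$, and let $\Omega$ be a moving matching on $Y$. Suppose that we are given $T\geq1$ pairs $(I,f)$, where $f$ is a trajectory and $I$ is a dyadic interval of a common length $\sigma$. Suppose that, for each element $(t,\{p,q\})$ of $\Omega$, one of these pairs satisfies
\[
 t\in I,\qquad\|(p-f)_I\|\leq A\rho,\qquad\text{and $p,q$ are $(j,\rho)$-tangent on $I$.}
\]
Then $\wt(\Omega)\lesssim\sigma\,|Y|\,T^{1/(j+1)}$.
\end{lemma}
\begin{proof}
Define the lift of a trajectory $p$ by
\[
 Jp(t)=\rho^{-1}\bigl(p(t),\sigma p'(t),\dots,\sigma^{j-1}p^{(j-1)}(t)\bigr).
\]
For $I=[a,a+\sigma]$ we have $Jp(a+\sigma s)=\gamma_{p_I/\rho}(s)$. To each given pair associate the open set
\[
 U(I,f)=\{(t,Jf(t)+v):t\in\operatorname{int}I,\ v\in(-1,1)^j\},
\]
of volume $2^j\sigma$. Let $P\neq0$ be a polynomial of degree $D\lesssim T^{1/(j+1)}$ that bisects all these sets.

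By~\eqref{eq:norm}, there is $R=R(\mu)$ such that all coordinates of $\gamma_H$ are at most $R-1$ in absolute value on $[0,1]$ whenever $\|H\|\leq A$. This applies in particular to $H\in\G_j$. Let $M=M(\mu,2R)$ be given by Lemma~\ref{lem:sums}, and let $Q=[-R,R]^j$ and $Q'=(2M+1)Q$. Define
\[
 Z(p,I)=\{v\in Q':P(t,Jp(t)+v)=0\text{ for some }t\in I\}.
\]
We claim that, for $p$, $q$, $I$, and $f$ as in the hypothesis,
\begin{equation}\label{eq:zeta}
 \zeta:=\vol Z(p,I)+\vol Z(q,I)\gtrsim1 .
\end{equation}

Let $Q_+$ and $Q_-$ be the sets of $v\in Q$ for which $P(t,Jp(t)+v)$ is positive, respectively negative, for all $t\in I$. The map $(t,v)\mapsto(t,Jp(t)+v)$ preserves volume, and the image of $I\times Q$ contains $U(I,f)$. The part of $U(I,f)$ where $P>0$ has volume $2^{j-1}\sigma\geq\sigma$ and lies in the image of $I\times(Q_+\cup Z(p,I))$. Thus $\vol Q_+\geq1-\zeta$. In the same way, $\vol Q_-\geq1-\zeta$.

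Let $\gamma=\gamma_G$ for $G=(q-p)_I/\rho$, so that $\gamma(s)=(Jq-Jp)(a+\sigma s)$. Fix $u\in2Q$, and write $u=\sum_{l=1}^M(\gamma(s_l')-\gamma(s_l))$ by Lemma~\ref{lem:sums}. For $v\in Q$, set
\[
 v_0=v,\qquad v_l'=v_{l-1}-\gamma(s_l),\qquad v_l=v_l'+\gamma(s_l')\qquad(1\leq l\leq M).
\]
All these vectors lie in $Q'$, and $v_M=v+u$. The graph of $Jq+v_l'$ meets the graph of $Jp+v_{l-1}$ at time $a+\sigma s_l$, and it meets the graph of $Jp+v_l$ at time $a+\sigma s_l'$. So the union of these $2M+1$ graphs over $I$ is connected. If $v\in Q_+$ and $v+u\in Q_-$, then $P$ vanishes somewhere on this union. That is, some $v_l$ lies in $Z(p,I)$ or some $v_l'$ lies in $Z(q,I)$. The differences $v_l-v$ and $v_l'-v$ do not depend on $v$, so
\[
 \vol\{v\in Q_+:v+u\in Q_-\}\leq(M+1)\zeta .
\]
Integrating over $u\in2Q$ gives $\vol Q_+\cdot\vol Q_-\leq(M+1)\zeta\vol(2Q)$. If $\zeta\leq1/2$, the left side is at least $1/4$. This proves~\eqref{eq:zeta}.

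Now fix $p\in Y$. The polynomial $(t,v)\mapsto P(t,Jp(t)+v)$ is nonzero. So, for almost every $v$, it is a nonzero polynomial in $t$ of degree at most $\mu D$. Its roots lie in at most $2\mu D$ dyadic intervals of length $\sigma$. Summing over all dyadic intervals of that length, we obtain
\[
 \sum_I\vol Z(p,I)\leq2\mu D\vol Q'\lesssim D .
\]
The pairs in $\Omega(t)$ are disjoint, so~\eqref{eq:zeta} gives $|\Omega(t)|\lesssim\sum_{p\in Y}\vol Z(p,I)$ for $t\in\operatorname{int}I$. Integrating over $t$ yields $\wt(\Omega)\lesssim\sigma|Y|D$.
\end{proof}

\subsection{Short gaps}
\label{sec:short}

Let $\kappa=1+2+\dots+(\mu+1)=(\mu+1)(\mu+2)/2$. To bound the number of short gaps in a sparse set, we cover the close pairs by thin curved rectangles at $\mu+1$ time scales. The rectangles of the shortest scale have small total area because they are thin. Those of the longest scale have large total area because the set is sparse. Lemma~\ref{lem:tangent} compares consecutive scales.

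\begin{lemma}\label{lem:short}
Let $X$ be a $1$-sparse set of $N\geq2$ trajectories on the line, and let $0<\delta\leq1/2$. Then
\[
 \int_0^1z_\delta(t)\,dt\lesssim N\delta^{1/\kappa}\log^\mu(N/\delta).
\]
\end{lemma}
\begin{proof}
At each instant, number the gaps from left to right. Among those of length at most $\delta$, take the odd-numbered or the even-numbered ones, whichever are more numerous. Their endpoints form a moving matching of weight at least $\frac12\int z_\delta$. Discard the pairs with $\|p-q\|>N^\mu$. By~\eqref{eq:remez}, they have total weight at most $2N\delta^{1/\mu}\leq2N\delta^{1/\kappa}$.

For a remaining element $(t,\{p,q\})$, let $g=q-p$ and $a_i=|g^{(i)}(t)|/i!$. Let $b_i$ be the smallest of $\delta,2\delta,4\delta,\dots$ that is at least $a_i$. Call $(b_0,\dots,b_\mu)$ the \emph{profile} of the element. We have $b_0=\delta$, and $b_i\lesssim N^\mu$ by~\eqref{eq:norm}. So there are $\lesssim\log^\mu(N/\delta)$ profiles. Fix one, and let $\Omega$ be the moving matching formed by the elements with that profile. It suffices to prove that $\wt(\Omega)\lesssim N\delta^{1/\kappa}$.

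\smallskip\noindent\emph{Scales.}
Let $\varphi(\sigma)=\max_{0\leq i\leq\mu}b_i\sigma^i$. For $1\leq j\leq\mu+1$, let $\sigma_j$ be the smallest of $\frac12,\frac14,\dots$ at which this maximum is attained by some index $i\geq j$. If there is none, let $\sigma_j=1$. This is well defined, since only $i=0$ attains the maximum for small $\sigma$. We have $\sigma_1\leq\dots\leq\sigma_{\mu+1}=1$. Put $\rho_j=\varphi(\sigma_j)$.

At $\sigma_j/2$ the maximum is attained by an index below $j$. Since $\varphi(\sigma)\leq2^\mu\varphi(\sigma/2)$, it follows that
\begin{equation}\label{eq:rho}
 \rho_1\leq2^\mu\delta
 \qquad\text{and}\qquad
 \rho_{j+1}\leq2^\mu\max_{i\leq j}b_i\sigma_{j+1}^i\leq2^\mu\rho_j\left(\frac{\sigma_{j+1}}{\sigma_j}\right)^{j}\quad(1\leq j\leq\mu).
\end{equation}

Take an element $(t,\{p,q\})$ of $\Omega$, and let $I$ be the dyadic interval of length $\sigma_j$ that contains $t$. By Taylor's formula,
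\begin{equation}\label{eq:close}
 \max_I|q-p|\leq(\mu+1)\rho_j .
\end{equation}
If $\sigma_j<1$, then $b_i\sigma_j^i=\rho_j\geq\delta$ for some $i\geq j$. This forces $b_i>\delta$, hence $a_i>b_i/2$ and $a_i\sigma_j^i>\rho_j/2$. So $p$ and $q$ are $(j,\rho_j)$-tangent on $I$ whenever $\sigma_j<1$.

\smallskip\noindent\emph{Blocks.}
Let $\theta\in[0,1)$. The \emph{level-$j$ label} of $p\in X$ on a dyadic interval $I$ of length $\sigma_j$ is the vector with entries
\[
 \left\lfloor\frac{p_I(l/\mu)}{A\rho_j}+\theta\right\rfloor,\qquad 0\leq l\leq\mu .
\]
Trajectories $p$ and $f$ with the same label satisfy $\|(p-f)_I\|\leq A\rho_j$. Call two trajectories equivalent on $I$ at level $j$ if, for every $j'\geq j$, they have the same level-$j'$ label on the dyadic interval of length $\sigma_{j'}$ that contains $I$. A \emph{block} of level $j$ is a pair $(I,Y)$, where $Y\subseteq X$ is an equivalence class. Its \emph{area} is $\sigma_j\rho_j$.

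Each block of level $j\leq\mu$ is contained in a unique block of level $j+1$, and is called a \emph{child} of it. The blocks of level $j$ satisfy
\begin{equation}\label{eq:size}
 \sum_{(I,Y)}\sigma_j|Y|=N .
\end{equation}
An element $(t,\{p,q\})$ \emph{lies in} $(I,Y)$ if $t\in I$ and $p,q\in Y$.

Choose $\theta$ uniformly at random. For an element of $\Omega$, there are $(\mu+1)^2$ label entries to compare over all levels. By~\eqref{eq:close}, each differs between $p$ and $q$ with probability at most $(\mu+1)/A$. So all of them agree with probability at least $1/2$. We can therefore fix $\theta$ such that the elements of $\Omega$ that lie in a block of every level form a moving matching $\Omega_1$ with $\wt(\Omega_1)\geq\wt(\Omega)/2$. Write $\wt(\Omega_1)=\eta N$. Then $\eta\leq1$, and we may assume that $\eta>0$.

\smallskip\noindent\emph{Comparing areas.}
Let $\beta=\eta/(2\mu)$. For $j=1,\dots,\mu$ in turn, call a block $(I,Y)$ of level $j+1$ \emph{heavy} if the elements of $\Omega_j$ in it have weight at least $\beta\sigma_{j+1}|Y|$. Let $\Omega_{j+1}$ consist of the elements of $\Omega_j$ that lie in heavy blocks of level $j+1$. By~\eqref{eq:size}, each step loses weight at most $\beta N$. So $\wt(\Omega_{\mu+1})\geq\eta N/2$. Let $\alpha_j$ be the total area of the blocks of level $j$ that contain an element of $\Omega_j$.

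Consider a heavy block $(I,Y)$ of level $j+1$, and let $T\geq1$ be the number of its children that contain an element of $\Omega_j$. Then
\[
 \beta\sigma_{j+1}|Y|\lesssim\sigma_j|Y|\,T^{1/(j+1)} .
\]
If $\sigma_j=1$, this is trivial. If $\sigma_j<1$, it is Lemma~\ref{lem:tangent} with $\sigma=\sigma_j$ and $\rho=\rho_j$, applied to the elements of $\Omega_j$ in the block; each of the $T$ children supplies its interval and one of its trajectories. Using~\eqref{eq:rho}, we find that these children have total area
\[
 T\sigma_j\rho_j\gtrsim\eta^{j+1}\left(\frac{\sigma_{j+1}}{\sigma_j}\right)^{j+1}\sigma_j\rho_j\gtrsim\eta^{j+1}\sigma_{j+1}\rho_{j+1}.
\]
Summing over the heavy blocks gives $\alpha_j\gtrsim\eta^{j+1}\alpha_{j+1}$.

There are at most $N/\sigma_1$ blocks of level $1$, so $\alpha_1\leq N\rho_1\lesssim N\delta$. A block of level $\mu+1$ has the form $([0,1],Y)$, and all distances in $Y$ are at most $A\rho_{\mu+1}$. Since $X$ is $1$-sparse, $|Y|-1\leq A\rho_{\mu+1}$. The elements in this block have weight at most $\lfloor|Y|/2\rfloor\leq|Y|-1$, which is at most $A$ times its area. Hence $\alpha_{\mu+1}\gtrsim\eta N$. Altogether,
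\[
 N\delta\gtrsim\alpha_1\gtrsim\eta^{2+3+\dots+(\mu+1)}\alpha_{\mu+1}\gtrsim\eta^\kappa N .
\]
Therefore $\wt(\Omega)\leq2\eta N\lesssim N\delta^{1/\kappa}$.
\end{proof}

\subsection{The static clustering}
\label{sec:main}

We return to trajectories in $\Real^d$. A random projection reduces to the line, with a loss that does not depend on $d$.

\begin{lemma}\label{lem:project}
Let $X$ be a $1$-sparse set of $N\geq2$ trajectories in $\Real^d$, and let $0<\eps\leq1$. There are $u\in\Real^d$, a set $X'\subseteq X$ with $|X'|\geq(1-\eps/6)N$, and $\lambda'\gtrsim\eps/\log^2N$ such that:
\begin{enumerate}
\item $|\langle p(t)-q(t),u\rangle|\lesssim\sqrt{\log N}\,|p(t)-q(t)|$ for all $p,q\in X$ and all $t$;
\item the trajectories $\langle p,u\rangle$, $p\in X'$, are distinct and form a $\lambda'$-sparse set.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u$ be a standard Gaussian vector. For each pair $p,q$, the vectors $p(t)-q(t)$ lie in a subspace of dimension at most $\mu+1$. Fix an orthonormal basis of each such subspace. With probability at least $3/4$, the inner products of $u$ with all these at most $(\mu+1)N^2$ unit vectors are $\lesssim\sqrt{\log N}$ in absolute value. This gives the first property.

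For a trajectory $g\neq0$, one of the values $\langle g(i/\mu),u\rangle$ is Gaussian with standard deviation $\|g\|$. So $\Pr[\|\langle g,u\rangle\|\leq r]\leq r/\|g\|$. Fix $p\in X$. By sparsity, the expected number of $q\neq p$ with $\|\langle p-q,u\rangle\|\leq r$ is at most $r\sum_{i<N}1/i\lesssim r\log N$.

Call $p$ \emph{bad} if, for some power of two $i$ with $1\leq i<N$, there are at least $i$ trajectories $q\neq p$ with $\|\langle p-q,u\rangle\|\leq2\lambda'i$. By Markov's inequality and a union bound over $i$, this has probability $\lesssim\lambda'\log^2N$. Choose $\lambda'$ to be a small constant times $\eps/\log^2N$, so that the probability is at most $\eps/24$. Then, with probability at least $3/4$, at most $\eps N/6$ trajectories are bad.

Fix $u$ for which both events occur, and let $X'$ consist of the trajectories that are not bad. Given $p\in X'$ and $1\leq i'<|X'|$, take the power of two $i$ with $i\leq i'<2i$. After projection, the $i$-th nearest neighbor of $p$, and hence the $i'$-th, is farther than $2\lambda'i>\lambda'i'$. This gives the second property.
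\end{proof}

\begin{thm}\label{thm:main}
Let $\nu=(\mu+2)\kappa+3$. Let $S$ be a finite set of trajectories of degree at most $\mu$ in Euclidean space $\Real^d$, let $k\geq1$, and let $0<\eps\leq1$. One can find in deterministic polynomial time a $\lfloor(1+\eps)k\rfloor$-clustering $\clus$ such that
\[
 \max_{s\in[0,1]}\sd_s(\clus)\lesssim\left(\frac{\log2k}{\eps}\right)^{\nu}\opt_t(S,k)
\]
for all $t\in[0,1]$ outside a set of measure at most $\eps/2$. Consequently,
\[
 \sd(\clus)\lesssim\left(\frac{\log2k}{\eps}\right)^{\nu}\dyn(S,k).
\]
The implicit constants depend only on $\mu$.
\end{thm}
\begin{proof}
Let $K=\lfloor(1+\eps)k\rfloor$. If $|S|\leq K$, use singletons. Otherwise return the clustering $\clus$ of Lemma~\ref{lem:greedy}. For the analysis, scale space so that $\lambda=1$. Then $S$ contains a $1$-sparse set $X$ with $N=K+1$ elements, and $\sd_s(\clus)\lesssim N$ for all $s$ by~\eqref{eq:rad}. Since $N\leq3k$, we have $N-k>\eps k\geq\eps N/3$.

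Apply Lemma~\ref{lem:project} to $X$, and let $W=\{\langle p,u\rangle/\lambda':p\in X'\}$. This is a $1$-sparse set on the line with $|W|-k>\eps N/6$. Put $\Lambda=(\log N)/\eps\geq1$ and $\delta=c_0\Lambda^{-(\mu+2)\kappa}$, where $c_0\leq1/2$ is a positive constant. Then $\log(N/\delta)\lesssim\Lambda\log(1/c_0)$. Lemma~\ref{lem:short}, applied to $W$, gives
\[
 \int_0^1z_\delta(t)\,dt\lesssim c_0^{1/\kappa}\log^\mu(1/c_0)\,\Lambda^{-2}N .
\]
Choose $c_0=c_0(\mu)$ so small that the integral is at most $\eps^2N/24$. By Markov's inequality, $z_\delta(t)\leq\eps N/12$ outside a set of measure at most $\eps/2$. For such $t$, inequality~\eqref{eq:gaps} gives $\opt_t(W,k)\geq\delta\eps N/12$. By the first property in Lemma~\ref{lem:project},
\[
 \opt_t(S,k)\geq\opt_t(X',k)\gtrsim\frac{\lambda'}{\sqrt{\log N}}\opt_t(W,k)\gtrsim\Lambda^{-3}\delta N\gtrsim\Lambda^{-\nu}N .
\]
Since $\log N\lesssim\log2k$, this proves the first inequality. It holds on a set of measure at least $1/2$, and integrating over that set gives the second.
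\end{proof}

Theorem~\ref{thm:loglower} shows that the power of $\log k$ must be at least $\mu$, and Theorem~\ref{thm:linlower} shows that some power of $1/\eps$ is needed. Two other features of Theorem~\ref{thm:main} are explained by the set $S_L$ of the $L^{\mu+1}$ trajectories on the line whose values at the instants $0,1/\mu,\dots,1$ lie in $\{1,\dots,L\}$.

First, the exceptional instants cannot be avoided. At each of those $\mu+1$ instants, $\opt_t(S_k,k)=0$. A clustering of $S_k$ with fewer than $k^{\mu+1}$ clusters has positive cost at one of them.

Second, the theorem fails if the sum of the diameters is replaced by their maximum. Let $L=\lfloor K^{1/(\mu+1)}\rfloor+1$. By~\eqref{eq:norm}, at each instant $S_L$ has a $k$-clustering with all diameters $\lesssim L/k$. Any $K$-clustering puts two trajectories together, and their cluster has integrated diameter $\gtrsim1$. The ratio is thus $\gtrsim k/K^{1/(\mu+1)}$, and a polylogarithmic ratio requires $K\geq k^{\mu+1-o(1)}$.

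\section{Final comments}

For linear motion on the line, the price of never reclustering is now known up to a constant factor for every number $K\geq k$ of static clusters. In the other cases we have not determined the power of the logarithm: it lies between $\mu$ and $\nu=O(\mu^3)$. We conjecture that, with $2k$ static clusters, the right order is $\log^\mu k$ in every Euclidean dimension.

The bounds are independent of the dimension because of a Gaussian projection. We do not know whether such bounds hold in arbitrary normed spaces for $\mu\geq2$. Our results also say nothing about the complexity of computing an optimal static clustering, which was asked in~\cite{FO15}.

We compared two extremes, a clustering that never changes and one that changes freely. It would be interesting to know how many changes, as a function of $k$ and $\mu$ alone, are needed to reach a constant ratio with $O(k)$ clusters.

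\begin{thebibliography}{GGH+03}

\bibitem[AAB+18]{AAB18}
M.~Abrahamsen, A.~Adamaszek, K.~Bringmann, V.~Cohen-Addad, M.~Mehr, E.~Rotenberg, A.~Roytman, and M.~Thorup, \emph{Fast fencing}, Proc. 50th STOC, 2018; arXiv:1804.00101.

\bibitem[Ata85]{Ata85}
M.~Atallah, \emph{Some dynamic computational geometry problems}, Comput. Math. Appl. \textbf{11} (1985), 1171--1181.

\bibitem[BGH99]{BGH99}
J.~Basch, L.~Guibas, and J.~Hershberger, \emph{Data structures for mobile data}, J. Algorithms \textbf{31} (1999), 1--28.

\bibitem[C\'or77]{Cor77}
A.~C\'ordoba, \emph{The Kakeya maximal function and the spherical summation multipliers}, Amer. J. Math. \textbf{99} (1977), 1--22.

\bibitem[ESZ16]{ESZ16}
J.~Ellenberg, J.~Solymosi, and J.~Zahl, \emph{New bounds on curve tangencies and orthogonalities}, Discrete Anal. (2016); arXiv:1509.05821.

\bibitem[FO15]{FO15}
C.~G. Fernandes and M.~T.~I. Oshiro, \emph{Kinetic clustering of points on the line}, arXiv:1512.04303, 2015.

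\bibitem[GGH+03]{GGH03}
J.~Gao, L.~Guibas, J.~Hershberger, L.~Zhang, and A.~Zhu, \emph{Discrete mobile centers}, Discrete Comput. Geom. \textbf{30} (2003), 45--63.

\bibitem[GGW22]{GGW22}
S.~Gan, S.~Guo, and H.~Wang, \emph{A restricted projection problem for fractal sets in $\Real^n$}, arXiv:2211.09508, 2022.

\bibitem[Gut10]{Gut10}
L.~Guth, \emph{The endpoint case of the Bennett--Carbery--Tao multilinear Kakeya conjecture}, Acta Math. \textbf{205} (2010), 263--286.

\bibitem[HP04]{HP04}
S.~Har-Peled, \emph{Clustering motion}, Discrete Comput. Geom. \textbf{31} (2004), 545--565.

\bibitem[Kei99]{Kei99}
U.~Keich, \emph{On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\Real^2$}, Bull. London Math. Soc. \textbf{31} (1999), 213--221.

\bibitem[KW99]{KW99}
L.~Kolasa and T.~Wolff, \emph{On some variants of the Kakeya problem}, Pacific J. Math. \textbf{190} (1999), 111--154.

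\bibitem[Mat95]{Mat95}
P.~Mattila, \emph{Geometry of sets and measures in Euclidean spaces}, Cambridge University Press, 1995.

\bibitem[PYZ22]{PYZ22}
M.~Pramanik, T.~Yang, and J.~Zahl, \emph{A Furstenberg-type problem for circles, and a Kaufman-type restricted projection theorem in $\Real^3$}, arXiv:2207.02259, 2022.

\bibitem[Rem36]{Rem36}
E.~Remez, \emph{Sur une propri\'et\'e des polyn\^omes de Tchebycheff}, Comm. Inst. Sci. Kharkow \textbf{13} (1936), 93--95.

\bibitem[Sch62]{Sch62}
I.~J. Schoenberg, \emph{On certain minima related to the Besicovitch--Kakeya problem}, Mathematica (Cluj) \textbf{4} (1962), 145--148.

\bibitem[ST42]{ST42}
A.~H. Stone and J.~W. Tukey, \emph{Generalized ``sandwich'' theorems}, Duke Math. J. \textbf{9} (1942), 356--359.

\bibitem[Wol97]{Wol97}
T.~Wolff, \emph{A Kakeya-type problem for circles}, Amer. J. Math. \textbf{119} (1997), 985--1026.

\bibitem[YZ24]{YZ24}
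T.~Yang and Y.~Zhong, \emph{Construction of a curved Kakeya set}, arXiv:2408.01917, 2024.

\bibitem[Zah23]{Zah23}
J.~Zahl, \emph{On maximal functions associated to families of curves in the plane}, arXiv:2307.05894, 2023.

\end{thebibliography}

\end{document}
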